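# The Finite-Option Restless Multi-Armed Bandit: A Case That Ends at Three Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Gai, Krishnamachari and Zhao showed how to learn a restless multi-armed bandit (RMAB) with unknown parameters when a finite list of policies contains an optimal one for every parameter value. Their example is opportunistic access to $N$ identical two-state Markov channels. Two policies suffice there for $N\le3$, and are conjectured to suffice for all $N$. We ask whether *any* finite list suffices, and prove that one does if and only if $N\le3$. The negative part holds even for long-run throughput, and even when the policies use randomization, finite memory, and the value and age of every channel's last observation. In particular, the conjectured infinite-horizon optimality of myopic sensing fails for every $N\ge4$, and adding finitely many policies cannot repair it. For $N=4$, the number of stationary policies needed grows at least linearly in the mixing time.

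## I. Introduction

In a restless multi-armed bandit problem [2], a player chooses among arms whose states keep changing whether or not they are played. The problem is called Bayesian when the transition probabilities are known, and non-Bayesian otherwise. Even the Bayesian problem is PSPACE-hard [3]. It is therefore difficult to bound *strict regret*, the shortfall relative to an optimal player who knows the model.

Dai et al. [1] isolated a structure that makes this possible. A family of problems belongs to their class $\Psi_m$ if one of $m$ fixed policies is optimal at each parameter value. A learner can then treat the $m$ policies as arms. They applied this idea to sensing one of $N$ identical Markov channels, using the two forms $\pi_1,\pi_2$ of the myopic policy, and obtained near-logarithmic strict regret for $N=2,3$. For larger $N$ their guarantee depends on the conjecture that myopic sensing is optimal over an infinite horizon [1, Remark 1].

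The method itself needs much less than that conjecture. If $\pi_1$ and $\pi_2$ failed somewhere, one could add a third policy, or a thousandth. The natural question is thus whether the example belongs to $\Psi_m$ for *some* $m$.

We answer this question for every $N$. From four channels on, no finite list works. The reason is that an optimal user must decide whether an old observation is still worth acting on. The age at which that decision changes grows with the mixing time, so a fixed policy cannot be correct on all time scales. We also give a simple explicit policy that beats myopic sensing for every $N\ge4$.

## II. Related Work

### A. Bayesian RMAB

Zhao, Krishnamachari and Liu [4] found the round-robin structure of myopic sensing and proved it optimal for $N=2$. They noticed numerical failures under strong negative correlation, and reported that the loss tends to diminish with the horizon. Ahmad et al. [5] proved optimality for $N=3$, and for all $N$ under positive correlation. They also gave a finite-horizon counterexample with four channels. Liu and Zhao [6] identified the myopic policy with Whittle's index policy. When several channels are sensed at once, two-slot counterexamples appear in [7] and sufficient conditions for optimality in [8].

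These counterexamples concern one policy over a short horizon. They do not show a loss of throughput or exclude a longer list. From [4], [5] we take the ordered-list description of myopic sensing and the identity for exchanging neighbours in the list.

### B. Non-Bayesian RMAB

Filippi, Cappé and Garivier [9] also learn by dividing the parameter space into finitely many policy zones. Logarithmic regret against myopic sensing was obtained in [10], and recently for more general arms, under gap and mixing assumptions, by Barak et al. [11]. Tekin and Liu [12] obtain logarithmic strict regret under regularity assumptions. Ortner et al. [13] obtain strict regret $\tilde O(\sqrt n)$ without a finite list. Our results show that for identical two-state channels, the myopic benchmark can lie linearly below the optimal one exactly when $N\ge4$.

## III. The Finite-Option Property

There are $N$ independent channels with states $1$ (idle) and $0$ (busy) and a common transition matrix $\mathbf P$. In each slot the user senses one channel and earns its state. The belief $b_i$ is the conditional probability that channel $i$ is idle. An unsensed belief evolves by
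$$\tau(x)=p_{01}+(p_{11}-p_{01})x .$$
The *throughput* of a policy is the upper limit of its expected average reward. Its maximum is $U^*=U^*(\mathbf P)$. We call a policy *optimal* for $\mathbf P$ if it attains $U^*$ from some initial belief.

Some restriction on the policies in a list is necessary, since a learner with sublinear regret would otherwise form a list of length one. We use a broad class.

The *record* lists each channel's last observed value and its age. The channel sensed in the previous slot has age $1$. A channel not yet sensed at time $t$ has a blank value and age $t$. A channel with value $s$ and age $k$ has belief $\tau^k(s)$.

A *rule* is a policy with finitely many memory states that draws its action and next memory state from a fixed distribution, given the record and the current memory state. Rules include all finite automata, in particular $\pi_1$ and $\pi_2$. They also include every stationary belief-based policy designed for a fixed model.

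We say that the problem belongs to $\Psi_m$ if some list of $m$ rules contains an optimal rule for each $\mathbf P$ with positive entries.

## IV. Dynamic Spectrum Access with Nearly Alternating Channels

We work with $p_{01}=1-\varepsilon$ and $p_{11}\le\varepsilon$, where $\varepsilon$ is small. A channel then alternates between idle and busy, except that it occasionally repeats a state. We call a repetition a *slip*. The *phase* of a channel is its state plus the time, modulo $2$. It changes only at slips. The channels are *in unison* if all phases agree, and *mixed* otherwise.

The *predicted* state of a channel is the one it would have with no slip since its last observation. An observation that differs from the prediction is a *surprise*.

A slot incurs a unit *loss* if the sensed channel is busy while another is idle. The expected loss from sensing $a$ is
$$\ell(b,a)=1-b_a-\prod_i(1-b_i).$$
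Maximizing throughput is the same as minimizing average loss.

The policy $\pi_2$ stays after a $0$. After a $1$ it moves to a neighbour on a circle, whose orientation reverses in every slot. Without slips it loses nothing in unison, and otherwise locks onto two channels of opposite phase within $2N$ slots. Hence
$$\text{the average loss of }\pi_2\text{ is at most }2N^2\varepsilon. \tag{1}$$

Let $\mathbf P_\varepsilon$ have $p_{01}=1-\varepsilon$, with $p_{11}=\varepsilon$ if $N\ge5$ and $p_{11}=0$ if $N=4$.

## V. Optimality Analysis

**Theorem 1.** *The problem with $N$ identical channels belongs to $\Psi_m$ for some finite $m$ if and only if $N\le3$.*

**Theorem 2.** *Let $N\ge4$. Each rule is suboptimal for $\mathbf P_\varepsilon$ for all sufficiently small $\varepsilon$. If $N=4$, a list containing an optimal rule for every $\mathbf P_\varepsilon$ with $\theta\le\varepsilon\le2\theta$ has $\Omega(1/\theta)$ memory states in total as $\theta\to0$.*

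A rule that uses only the record counts as having one memory state.

**Corollary 1.** *Let $N\ge4$ and fix finitely many finite automata. For all small $\varepsilon$, every meta-policy that runs them in blocks of prescribed lengths $K_i\to\infty$ has strict regret $\Omega(n)$ at $\mathbf P_\varepsilon$. This includes Algorithm 1 of [1].*

The proofs use one fact and eight lemmas. Throughout, $N$ is fixed.

### A. From optimal throughput to optimal decisions

**Fact 1.** *If $|p_{11}-p_{01}|<1$, there is a function $h$ on $[0,1]^N$ that is symmetric, convex in each coordinate, and Lipschitz in $\|\cdot\|_1$ with constant $1/(1-|p_{11}-p_{01}|)$, such that the gaps*
$$\Delta(b,a)=U^*+h(b)-b_a-\mathbb E\,h(b')$$
*satisfy $\min_a\Delta(b,a)=0$. Here $b'$ is the next belief.*

This is the usual optimality equation (cf. [5, Sec. VI]). Discounted value iteration preserves the three properties, and the Arzelà–Ascoli theorem gives $h$ as the discount factor tends to one.

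A *plan* consists of an initial record without blanks and a deterministic action for each finite sequence of further observations. Such a sequence is a *node*. Borrowing a term from [14], we call a plan *conserving* for $\mathbf P$ if, for some such $h$, its action has zero gap at every node of positive probability.

**Lemma 1.** *There are constants $L_0,R,\varepsilon_0>0$ with the following property. To each rule with $M$ memory states one can assign at most $RM$ plans, with initial ages at most $L_0$. If the rule is optimal for a matrix with $p_{01}=1-\varepsilon$ and $p_{11}\le\varepsilon\le\varepsilon_0$, one of these plans is conserving for that matrix.*

*Proof.* Take all averages along horizons on which the average reward tends to $U^*$. The average gap then tends to zero, and the limiting average loss is at most $2N^2\varepsilon$ by (1).

Let $\omega\le1/2$ be the stationary idle probability, and put $L=2^{N+4}N^2$. For small $\varepsilon$, a channel of age greater than $L$ has belief at least $\tau^L(0)\ge L\varepsilon/4$. Also,
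$$\ell(b,a)\ge\prod_j(1-b_j)\sum_{i\ne a}b_i .$$
The mean of $\prod_j(1-b_j)$ tends to $(1-\omega)^N\ge2^{-N}$. Slots in which an unsensed channel is older than $L$ contribute at most $8N^2/L=2^{-N-1}$ to its average. So records with all ages at most $L_0=L+1$ occur with positive frequency. Let $R$ be the number of such records without blanks.

For each pair of a record and a memory state, fix one move that the rule makes with positive probability. This defines a plan from each of the $RM$ starting pairs, independently of $\mathbf P$. One of these pairs has positive upper frequency. So does each node of positive probability in its plan, together with the plan's action there. All those gaps must therefore vanish. ∎

### B. Five or more channels

Here each channel slips independently with probability $\varepsilon$ per slot. Put
$$g=1-2^{-N}-U^*,\qquad H(b)=\sum_{t\ge0}\Big[2^{-N}-\prod_i\big(1-\tau^t(b_i)\big)\Big]-h(b).$$
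Then $0\le g\le2N^2\varepsilon$, the function $H$ is symmetric and concave in each coordinate, and $\Delta=\ell-g+\mathbb EH(b')-H(b)$. For any policy and bounded stopping time $\zeta$, counting slots from $0$,
$$H(b)\le\mathbb E\big[(\text{loss before }\zeta)-g\zeta+H(b(\zeta))\big]. \tag{2}$$
Equality holds when all gaps vanish. We normalize $\min H=0$ and write $Z=\{0,\frac12,1\}^N$.

**Lemma 2.** *As $\varepsilon\to0$, $\max H=O(1)$. For $z\in Z$,*
$$|H(b)-H(z)|=O(\|b-z\|_1+\varepsilon).$$

*Proof.* Let $\Phi=\max H$ and $\theta=\|b-z\|_1+\varepsilon$. We first prove, for small $\theta$,
$$|H(b)-H(z)|=O\big(\theta(1+\Phi)\big). \tag{3}$$
By concavity, moving a coordinate a distance $d$ toward an endpoint at least $1/2$ away lowers $H$ by at most $2d\Phi$. This gives the lower bound on $H(b)$. For the upper bound, it lets us assume $b_i=1/2$ outside $F=\{i:z_i\ne1/2\}$.

Let $\pi$ be a deterministic zero-gap policy from $z$. Consider the first $N+1$ blocks of $2N$ slots. Let $E$ be the event that the initial states agree with $z$ on $F$ and no slip occurs in these blocks. It has probability $1-O(\theta)$ under both $b$ and $z$, and the two conditional laws agree.

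On $E$, the phases of the channels in $F$ and of all sensed channels are known. Some block contains no visit by $\pi$ to a channel of unknown phase, and the first such block can be recognized at its start.

Starting from $b$, imitate $\pi$ through this block, with one change. Keep $\pi$'s last visit in the block to each channel, and reassign other slots so that every omitted channel of $F$ is sensed once while idle. This is possible because the block has $N$ slots of each parity.

On $E$ the imitation loses no more than $\pi$. At the end of the block, each coordinate either agrees with that under $\pi$, or is closer to the same endpoint by $O(\varepsilon)$. The terminal value of $H$ thus exceeds that under $\pi$ by at most $O(\varepsilon\Phi)$. Applying (2) to both policies proves (3).

By concavity, $H$ vanishes at some $x\in\{0,1\}^N$. From any belief, use $\pi_2$ for $\lceil1/\varepsilon\rceil$ slots and then sense every channel once. The expected loss is $O(1)$. With probability at least $0.4^N$, the final belief is within $O(\varepsilon)$ of $x$. Hence
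$$\Phi\le O(1)+(1-0.4^N)\Phi+O\big(\varepsilon(1+\Phi)\big),$$
so $\Phi=O(1)$. ∎

For Lemmas 3 and 4, **suppose that one plan is conserving along a sequence $\varepsilon\to0$.** Every node has positive probability, so we may choose the observations freely. The *static path* from a node is its continuation without surprises.

Pass to a subsequence on which $g/\varepsilon\to\gamma$ and $H(z)\to J(z)$ for all $z\in Z$. Applying (2) for one loss-free slot, in both directions, gives
$$J(z)=J(\mathbf 1-z)\quad\text{if } z\in\{0,1\}^N\text{, or if } z\text{ contains both a }0\text{ and a }1. \tag{4}$$
On $\{0,1\}^N$, write $J_0$ for the value of $J$ in unison and $J_1$ for its value when exactly one channel differs from the rest.

A sequence of nodes is *$F$-separated* if the ages in $F$ stay bounded and all other ages tend to infinity.

**Lemma 3.**

(a) *If the predictions are mixed, the plan senses a channel predicted idle.*

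(b) *If all channels are predicted idle, the plan senses one of the three oldest.*

(c) *Suppose all channels of $F$ are predicted idle along an $F$-separated sequence. Then eventually the plan senses a channel of $F$, and at most two channels outside $F$ are predicted idle.*

*Proof.* (a) Fix the node and let $\varepsilon\to0$. By Lemma 2, $\mathbb EH(b')$ has the same limit for all actions. The expected loss tends to $0$ for a channel predicted idle and to $1$ otherwise.

(b) Fix the node. Every channel is eventually sensed on its static path. Otherwise, with probability bounded away from zero, the predictions are correct and the only slip in $\lceil1/\varepsilon\rceil$ slots hits the omitted channel in the first half. The loss is then of order $1/\varepsilon$, while (2) and Lemma 2 bound its mean by $O(1)$.

Choose $T$ so that the static path senses all channels in slots $0,\dots,T-1$. Stop at $T$ or just after the first surprise, whichever is earlier. Let $k_i$ be the initial age of channel $i$, and $t_i$ the slot of its first visit.

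The prediction for $i$ is initially wrong with probability $k_i\varepsilon+O(\varepsilon^2)$. If this is the only error and no slip occurs, the loss is
$$c_i=\lfloor t_i/2\rfloor+\mathbf 1\{t_i\text{ even}\}.$$
Relative to the static path, this event adds $k_i\varepsilon(c_i+J_1-J_0)+o(\varepsilon)$ to the right side of (2).

The channel $a$ sensed first has $c_a=1$. Suppose three channels are older. One of them, say $i$, has $t_i\notin\{1,3\}$, and hence $c_i\ge2$.

Exchange the initial beliefs of $a$ and $i$ and run the same plan. The left side of (2) is unchanged by symmetry. The terminal belief on the static path is unchanged, and so, to first order, are the contributions of later slips. The right side therefore decreases by
$$(k_i-k_a)(c_i-1)\varepsilon+o(\varepsilon)>0.$$
Since (2) was an equality before the exchange, this is impossible.

(c) Suppose the plan senses a fixed $i\notin F$ infinitely often. Pair each $\varepsilon$ with such a node whose ages outside $F$ exceed $\varepsilon^{-2}$. The beliefs tend to the point $z$ equal to $1$ on $F$ and $1/2$ on the other $q$ channels. Let $z^s$ equal $0$ on $F$, $s$ at $i$, and $1/2$ elsewhere. Equality in (2) gives
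$$J(z)=\tfrac12+\tfrac12\big(J(z^0)+J(z^1)\big).$$
Alternatively, sense a channel of $F$, then $i$, then a channel of $F$. In the limit this also ends at $z^0$ or $z^1$ with equal probability, but its expected loss is only $\frac12(1-2^{1-q})$. This contradicts (2) and proves the first assertion.

Now suppose three channels outside $F$ are predicted idle infinitely often. Report only observations that agree with the phase of $F$. Add each sensed channel to $F$, passing to subsequences as needed.

In slots where this phase is idle, the first assertion keeps the plan inside $F$. In the other slots, while the predictions are mixed, (a) makes it sense a channel of the opposite predicted phase, which is thereby converted. Within $2N$ slots all channels are predicted idle and the three old channels are still unsensed. The plan then senses a channel of $F$, contrary to (b). ∎

Lemma 3 prevents the plan from letting many observations grow old. We will show that keeping them recent costs too much.

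For comparison we use the *holding policy* on a set $F$. It holds one channel of each phase and senses the two alternately. When a held channel is found busy, it uses the following slots of that parity to try the other $|F|-2$ channels. It holds the first one found idle. It stops if there is none, or if the other held channel fails during the search.

On the time scale $1/\varepsilon$, slips become independent Poisson processes of rate one and searches become instantaneous. In the limit, the policy stops exactly when $F$ reaches unison. It loses at most $N$ per slip and $H$ is bounded. So (2) passes to this limit: truncate at $K/\varepsilon$ slots, let $\varepsilon\to0$, and then let $K\to\infty$.

**Lemma 4.** *Consider a node whose predicted phase classes have sizes $1\le r\le N-r$. Let $f$ be the least number such that arbitrarily long stretches of its static path use only $f$ channels. Then $f\ge\max\{2,N-2r\}$. If $N-r\ge4$, then $f\ge4$.*

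*Proof.* For some $L$, every $L$ consecutive slots of the path use at least $f$ channels. Choose stretches of lengths tending to infinity that use the same set $F$ of size $f$. Within them, each member of $F$ is sensed in every $L$ consecutive slots. Nodes at or next to their midpoints are therefore $F$-separated. By Lemma 3(a), $F$ meets both classes, so $f\ge2$.

Start from such nodes in a slot where the class of size $r$ is predicted idle. Report observations that agree with the other phase. After $2r-1$ slots all channels are predicted idle, and at most $r-1$ visits have gone to the larger class. That class had at least $N-r-(f-1)$ members outside $F$. Lemma 3(c) gives
$$N-r-(f-1)-(r-1)\le2,$$
that is, $f\ge N-2r$.

If $f=2$, the first of these observations already leaves both channels of $F$ predicted idle, along with $N-r-1$ old channels. Lemma 3(c) excludes this when $N-r\ge4$.

Finally, suppose $f=3$. Pair each $\varepsilon$ with the midpoint of a stretch longer than $2\varepsilon^{-2}$. Let $A$ be the value of $J$ when $F$ is mixed and the other coordinates are $1/2$. This is well defined by symmetry and (4). Let $B$ be the corresponding value when all of $F$ is idle. Put $c=1-2^{3-N}$.

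Run the plan through the first surprise, which takes mean scaled time $1/3$. With limiting probability $2/3$, one of the two channels sharing a phase has slipped. The loss is $1$ and $F$ remains mixed. Otherwise $F$ has reached unison, the expected loss is $c$, and all of $F$ is idle next. Equality in (2) gives $3A=2(1+A)+c+B-\gamma$, or
$$A-B+\gamma=2+c.$$
The holding policy on $F$ runs for mean scaled time $1$. It loses at rate $1$ before unison, and loses $2c$ in its final search. Hence $A-B+\gamma\le1+2c$. This forces $c\ge1$, a contradiction. ∎

**Lemma 5.** *For $N\ge5$, no plan is conserving for $\mathbf P_\varepsilon$ along a sequence $\varepsilon\to0$.*

*Proof.* Suppose one is. By Lemma 3(a), reporting a fixed phase eventually brings all predictions to that phase. Reporting the opposite phase then passes through every class size, and one static step exchanges idle with busy. Thus every mixed $x\in\{0,1\}^N$ is, up to a permutation, the prediction at some node.

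For this node let $m(x)=f-\mathbf 1\{r=1\}$, with $f,r$ as in Lemma 4. Run the plan for $2\lfloor s/(2\varepsilon)\rfloor$ slots, where $s>0$ is small.

Suppose the predictions are correct and exactly one slip occurs. It causes a loss if the static path visits that channel before the end, unless the channel was alone in its class. Apart from the last $L$ slots, at least $m(x)$ channels qualify at each time. The expected loss is therefore at least $s\,m(x)-O(s^2)-o(1)$.

By concavity, replacing the terminal belief by the true channel states can only lower the mean of $H$. Let $x^i$ be $x$ with coordinate $i$ flipped. Using equality in (2), and letting $\varepsilon\to0$ and then $s\to0$, we obtain
$$\gamma\ge m(x)+\sum_i\big(J(x^i)-J(x)\big).$$
Sum over mixed $x$. Terms joining two mixed vectors cancel, leaving
$$\sum_xm(x)\le(2^N-2)\gamma+2N(J_1-J_0). \tag{5}$$

Now run the holding policy on all channels, starting with one channel out of phase. Let $\Lambda$ be its limiting expected loss. The limiting phase process has uniform stationary law and leaves unison at rate $N$. By the return-time formula, the mean scaled duration is $(2^N-2)/(2N)$. So (2) and (5) give
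$$\sum_xm(x)\le2N\Lambda. \tag{6}$$
Appendix A gives a search order for which (6) is false, for each $N\ge5$. ∎

### C. Four channels

Write $p=1-\varepsilon$, so that $\tau(x)=p(1-x)$. Sort beliefs as $b_1\ge\dots\ge b_4$ and number the actions accordingly. The belief of a record is of one of two kinds:

- a *success state*, with $b_4=0$ and $p\varepsilon\le b_3\le b_1\le p$;
- a *failure state*, with $b_1=p$ and $b_4\ge p\varepsilon$.

Sensing a channel of belief $0$ gives neither reward nor information. By convexity of $h$ it has positive gap, and we exclude it from now on.

Let $U$ be the myopic throughput. The channel states, listed in myopic order, form a finite Markov chain [4], which can reach $0000$ from everywhere. Extend a solution of its Poisson equation to a function $W$ affine in each coordinate. For every list $b$, sorted or not,
$$U+W(b)=b_1+b_1W(\tau b_4,\tau b_3,\tau b_2,0)+(1-b_1)W(p,\tau b_4,\tau b_3,\tau b_2). \tag{7}$$
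For sorted $b$, let $c(b,a)$ be the decrease in $W$ when entry $a$ is moved to the front. Put $e=h-W$ and $\delta=U^*-U\ge0$. Then
$$\Delta(b,a)=c(b,a)+\delta+e(b)-\mathbb Ee(b'). \tag{8}$$

Let $D_j$ be $W$ with $(1,0)$ in positions $j,j+1$, minus $W$ with $(0,1)$ there. It is a function of the other two entries. Exchanging neighbours as in [5] gives $c(b,1)=0$ and
$$\begin{aligned}
c(b,2)&=(b_1-b_2)D_1(b_3,b_4),\\
c(b,3)&=(b_2-b_3)D_2(b_1,b_4)+(b_1-b_3)D_1(b_2,b_4),\\
c(b,4)&=(b_3-b_4)D_3(b_1,b_2)+(b_2-b_4)D_2(b_1,b_3)+(b_1-b_4)D_1(b_2,b_3).
\end{aligned}\tag{9}$$
Appendix B shows that, uniformly on $[0,1]^2$,
$$D_1(x,y)=1-\tfrac{x+y}2-xy+O(\varepsilon),\qquad D_j(x,y)=1-\tfrac{x+y}2+xy+O(\varepsilon)\quad(j=2,3), \tag{10}$$
and that
$$D_1(p,y)+D_2(p,y)\ge\varepsilon\qquad(0\le y\le p). \tag{11}$$

**Lemma 6.** *There is a constant $K\ge1$ such that, for small $\varepsilon$:*

(a) *$c(b,a)\ge(b_1-b_a)/3$ if $b_4\le2\varepsilon$;*

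(b) *$c(b,a)\ge\varepsilon(p-b_a)$ if $b_1=b_2=p$;*

(c) *$c(b,a)\ge-K(p-b_2)$ if $b_1=p$.*

*Proof.* By (10), $D_2,D_3\ge\frac12-O(\varepsilon)$. In (a), the same bound holds for $D_1(\cdot,b_4)$, which settles $a=2,3$. With $d_i=b_i-b_4$, equations (9) and (10) give
$$c(b,4)=1-\prod_{i\le3}(1-d_i)+O(\varepsilon d_1)\ge d_1/3.$$
Part (b) follows from (9) and (11). Part (c) follows from (b), because (9) has bounded derivative in $b_2$. ∎

Call a state *regular* if $b_4\le2\varepsilon$ or $b_1=b_2=p$.

**Lemma 7.** *We have $\delta=O(\varepsilon^3)$, and $e$ varies by $O(\varepsilon^2)$ over the regular states.*

*Proof.* **Step 1: little can be gained between two idle observations.** Consider the largest expected sum of $-c$ up to and including the next idle observation, truncated at $n$ slots. Let $\Gamma_0$ be its supremum over all failure states. Let $\Gamma_1$ and $\Gamma_2$ be its suprema over those with $b_2\ge p-2\varepsilon$ and with $b_4\le2\varepsilon$, respectively.

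Action $1$ has $c=0$ and fails with probability $\varepsilon$. Any other action leaves a belief $\tau(p)=p\varepsilon$ in the next state. With primes denoting horizon $n+1$, Lemma 6 gives
$$\begin{aligned}
\Gamma_0'&\le\max\{\varepsilon\Gamma_0,\ K+\Gamma_2\},\\
\Gamma_1'&\le\max\{\varepsilon\Gamma_0,\ 2K\varepsilon+\Gamma_2\},\\
\Gamma_2'&\le\max\Big\{\varepsilon\Gamma_1,\ \max_{0\le d\le1}\big[(\varepsilon+d)\Gamma_2-d/3\big]\Big\}.
\end{aligned}$$
By induction, $\Gamma_0\le2K$, $\Gamma_1\le3K\varepsilon$ and $\Gamma_2\le3K\varepsilon^2$ for small $\varepsilon$.

A busy observation at a success state leads to $b_1=b_2=p$ and $b_3\le p-p^2\varepsilon$. Sensing belief $p-d$ there yields an expected sum of at most
$$-\varepsilon d+3K\varepsilon^2(\varepsilon+d)\le3K\varepsilon^3-\varepsilon d/2 .$$
Call that action a *fault* if $d>0$. Also call it a fault to sense a belief at most $b_1-\varepsilon/2$ at a success state. Using Lemma 6(a) for the latter, from one success state to the next we have
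$$\mathbb E\sum(-c)\le3K\varepsilon^3-\tfrac14\varepsilon^2\,\mathbb E[\text{number of faults}]. \tag{12}$$
Summing (8) under a zero-gap policy now gives $\delta\le3K\varepsilon^3$.

**Step 2: policies without faults reach a common state.** Let $x_j=\tau^{2j}(0)$ and $b^\circ=(x_3,x_2,x_1,0)$. Call slots $t,\dots,t+6$ a *unison window* if all channels are idle at $t,t+2,t+4,t+6$. They are then all busy in between.

Suppose such a window has no fault. At $t+1$ the state is a success state, whose three positive beliefs are at least $x_1$. Each following pair of slots replaces one of these three, within $\varepsilon/2$ of the largest, by $x_1$. It applies $\tau^2$ to the other two.

After $j=1,2$ pairs, the replaced entries are at most $x_j$ and the others are at least $x_{j+1}>x_j+\varepsilon/2$. So each original entry is replaced exactly once, and the state at $t+7$ is $b^\circ$.

Put $\eta=1/60$ and $T=\lceil4/\varepsilon\rceil$. From any initial belief, a window starting after slot $3/\varepsilon$ is a unison window with probability at least $0.45^4p^{12}\ge2\eta$. At least $1/(8\varepsilon)$ disjoint such windows end before $T$.

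**Step 3: comparison with $b^\circ$.** Normalize $e(b^\circ)=0$. Let $M^+$ and $-M^-$ be the supremum and infimum of $e$ over success states. From a success state, stop on reaching $b^\circ$, or at the first success state from time $T$ on.

The myopic policy has $c=0$ and makes no faults. By (8) and Step 2,
$$M^-\le(1-2\eta)M^-+\delta(T+3),$$
so $M^-=O(\varepsilon^2)$.

Next use a zero-gap policy. If it stops at $b^\circ$ with probability at least $\eta$, then (8) and (12) give
$$e(b)\le(1-\eta)M^++3K\varepsilon^3T.$$
Otherwise each of the disjoint windows contains a fault before stopping with probability at least $\eta$. Then, for small $\varepsilon$,
$$e(b)\le M^++3K\varepsilon^3T-\eta\varepsilon/32\le M^+-\eta\varepsilon/64 .$$
Taking the supremum over $b$ gives $M^+=O(\varepsilon^2)$.

From a regular failure state, stop at the next success state. A zero-gap policy and Step 1 give $e\le M^++3K\varepsilon^2$. The myopic policy gives $e\ge-M^--2\delta$. ∎

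**Lemma 8.** *There is a constant $C$ with the following property. If a plan with initial ages at most $L_0$ is conserving for $\mathbf P_\varepsilon$ and $\mathbf P_{\varepsilon'}$, with $\varepsilon,\varepsilon'$ sufficiently small, then $|1/\varepsilon-1/\varepsilon'|\le C$.*

*Proof.* Let $\varepsilon'<\varepsilon$. We construct a node using $\varepsilon$ only. By (8) and Lemma 7, $\Delta=c+O(\varepsilon^2)$ whenever a state and its two successors are regular. This applies to every action ruled out on the way to the final node.

Report "idle" twice. The state is now $(p,b_2,b_3,0)$ with $b_2\le p-p^2\varepsilon$. By Lemma 6(a), the plan alternates between two channels for as long as we report "idle".

We may assume that the two unsensed channels have the same prediction. If they do not, report "busy" once, reaching $(p,p,1-O(\varepsilon),O(\varepsilon))$. Here $c(b,4)=1+O(\varepsilon)$, so the plan senses one of the first three channels. Report "idle". By Lemma 6(a), the plan next senses the only channel predicted idle. Report "idle" again. Alternation resumes, and the unsensed pair now agree.

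Report "idle" $k$ more times, choosing the parity of $k$ so that the unsensed pair are then predicted busy. Their ages are $k+O(1)$. Over the next few slots, their beliefs are $y+O(\varepsilon)$ when predicted idle and $1-y+O(\varepsilon)$ otherwise, where
$$y=\tfrac12\big(1+\exp(-k\varepsilon)\big).$$
Let $\kappa=\ln(2+\sqrt5)$. As a function of $k\varepsilon$, the quantity $1-y-y^2$ is increasing and has a simple zero at $\kappa$. Take
$$\kappa/\varepsilon+C_1\le k\le\kappa/\varepsilon+C_1+2$$
for a large constant $C_1$. Then $y$ is close to $(\sqrt5-1)/2$.

Now report "busy" three times. Writing the old beliefs up to $O(\varepsilon)$, the successive states are
$$(p,p,y,y),\qquad(p,1-y,1-y,p\varepsilon),\qquad s=(p,\ p-p^2\varepsilon,\ y,\ y).$$
Indeed, at the first state actions $3$ and $4$ have $c=(1-y)^2+O(\varepsilon)$ and are ruled out. At the second, Lemma 6(a) forces action $1$.

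The state $s$ is not regular, but all its successors are. So (8)–(10) give
$$\Delta(s,2)-\Delta(s,1)=\varepsilon(1-y-y^2)+O(\varepsilon^2), \tag{13}$$
and $\Delta(s,a)-\Delta(s,1)=(1-y)^2+O(\varepsilon)$ for $a=3,4$. The errors are uniform in $k$. For large $C_1$ all three differences are positive, so the plan takes action $1$.

Evaluate the same node under $\varepsilon'$. The first two channels keep their ranks, and (13) holds with $\varepsilon'$ throughout. If $\kappa/\varepsilon'\ge k+C_1$, the difference is negative, so action $1$ has positive gap. Hence $\kappa/\varepsilon'<\kappa/\varepsilon+2C_1+2$. ∎

### D. Proofs of the main results

*Proof of Theorem 2.* If a rule were optimal along a sequence $\varepsilon\to0$, one of its plans from Lemma 1 would be conserving along a subsequence. This contradicts Lemma 5 or Lemma 8.

For $N=4$, a list with $M$ memory states in total gives at most $RM$ plans. Each covers a set of values of $1/\varepsilon$ of diameter at most $C$. Covering $[1/(2\theta),1/\theta]$ requires $RMC\ge1/(2\theta)$. ∎

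*Proof of Theorem 1.* For $N\le3$, the list $\pi_1,\pi_2$ suffices by [4], [5]. For $N\ge5$, apply Theorem 2.

For $N=4$, suppose a finite list covers all matrices with positive entries. Fix a small $\varepsilon$. One of the finitely many plans from Lemma 1 is conserving for $p_{01}=1-\varepsilon$ along a sequence $p_{11}\downarrow0$.

The normalized functions $h$ are uniformly Lipschitz along this sequence. A subsequence converges to a function satisfying Fact 1 at $\mathbf P_\varepsilon$, and the gaps converge at each node. The plan is therefore conserving for $\mathbf P_\varepsilon$. So finitely many plans cover all small $\varepsilon$, contrary to Lemma 8. ∎

*Proof of Corollary 1.* An automaton and the channels form a finite Markov chain. By Theorem 2, for small $\varepsilon$ its long-run mean reward is below $U^*$ from each of the finitely many initial configurations. All sufficiently long blocks therefore have conditional mean reward per slot below $U^*$ by a fixed amount. The model-aware player earns at least $nU^*-O(1)$ by Fact 1. ∎

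**Remark 1:** The obstruction remains if the sign of the correlation is known. For $N\ge5$, it remains even if the idle probability is also known to be $1/2$.

**Remark 2:** The theorems concern finite lists. They do not rule out near-logarithmic strict regret for a learner that keeps producing new policies.

## VI. Examples

**A rule that beats myopic sensing.** Let $N\ge4$, $p_{01}=1-\varepsilon$ and $p_{11}=\varepsilon$. The myopic action is the most recently sensed channel predicted idle, or the oldest channel if none is predicted idle.

Let $\pi_3$ act myopically until all predictions agree and all ages are at most $2N$. From then until the next surprise, it senses channel $1$ in the idle slots and cycles through channels $2,\dots,N$ in the busy slots.

To first order in $\varepsilon$, the two policies differ only in the loss incurred while detecting a slip out of unison. After detection, both act myopically from the same limiting belief, up to a permutation.

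Suppose the slipped channel is next sensed $d\ge0$ slots after the slip. The loss is $\lfloor d/2\rfloor$ if that slot is predicted busy, and $1+\lceil d/2\rceil$ otherwise. Summing over the slips detected by one visit of each kind gives:

| Policy | Ages at the busy and idle visits | Expected loss per two slots, divided by $\varepsilon$ |
|---|---|---|
| $\pi_2$ | $2N-1$ and $1$ | $(N-1)^2+1$ |
| $\pi_3$ | $2N-2$ and $2$ | $(N-1)(N-2)+3$ |

Unison occupies a fraction $2^{1-N}$ of the slots. The throughput of $\pi_3$ therefore exceeds that of $\pi_2$ by
$$(N-3)\,2^{-N}\varepsilon+o(\varepsilon).$$
The coefficient vanishes at $N=3$, consistently with [5].

**An explicit age threshold.** For $N=4$ and $p_{11}=0$, equation (13) locates a change in the optimal decision. At the state $s$, the second most promising channel is better than the most promising one until the two old observations reach age
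$$\frac{\ln(2+\sqrt5)}{\varepsilon}+O(1).$$
Beyond that age the preference reverses.

## VII. Conclusion

Sensing one of $N$ identical two-state channels has the finite-option structure exactly when $N\le3$. For every larger $N$, myopic sensing loses throughput for some transition matrices, and so does every finite list of rules. The range $N=2,3$ in the regret theorem of [1] is therefore the full range of the finite-list approach on this problem.

Two questions remain open. One is whether a finite list suffices when $p_{01}-p_{11}$ is bounded away from $1$. The other is how many rules are needed to come within a prescribed distance of the optimal throughput.

## Appendix A: Calculation of $\Lambda$ for Lemma 5

**The case $N\ge6$.** Search in a fresh uniformly random order each time. Suppose the held channel of a class of size $j\ge2$ slips. The loss equals the position of the first of $j-1$ suitable channels among $N-2$, whose mean is $(N-1)/j$. For $j=1$ the loss is zero.

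Start from a uniformly chosen phase vector with one channel out of phase. By the return-time formula, the mean time spent at each mixed vector before unison is $1/(2N)$. Hence
$$2N\Lambda=2(N-1)\sum_{j=2}^{N-1}\frac1j\binom Nj .$$

For $N=6$, Lemma 4 gives $m\ge3,4,2$ at $r=1,2,3$. These sizes account for $12,30,20$ vectors. For $N\ge7$ it gives $m\ge4$ everywhere. The following values contradict (6).

| $N$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| $\sum_xm(x)$ is at least | 196 | 504 | 1016 | 2040 | 4088 |
| $2N\Lambda$ is less than | 192 | 436 | 941 | 1968 | 4038 |

For $N\ge11$, note that $2N\Lambda$ is the sum of the loss rates over mixed vectors. At $r=1$ the rate is $1<m$. At $r\ge2$, put $d=N-2r\le N-4$. Then $m\ge\max\{4,d\}$, and the rate is
$$\rho(d)=\frac{4N(N-1)}{N^2-d^2}.$$

- For $d\le3$, we have $d^2<N$, so $\rho(d)<4$.
- For $5\le d\le N-4$, we have $\rho(d)\le d$. By concavity of $d(N^2-d^2)$ it suffices to check the endpoints, which reduce to $N^2+4N\ge125$ and $N^2-11N+16\ge0$.
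- If $d=4$ occurs, then $N\ge12$ and $\rho(4)+\rho(2)<8$. Vectors with $d=2$ outnumber those with $d=4$.

So (6) fails again.

**The case $N=5$.** Lemma 4 gives $\sum_xm(x)\ge10\cdot3+20\cdot2=70$.

Denote the phases by $+$ and $-$, and keep the three unheld channels in a list. Search for a $-$ channel from the left, and move all channels found busy, including the former held one, to the right end. Search for a $+$ channel symmetrically.

Let $a,b,c,d$ be the expected remaining losses when the true phases in the list are $(+,+,+)$, $(-,+,+)$, $(+,-,+)$, $(+,+,-)$. Reversing the list and changing all signs gives the other four cases. Conditioning on which of the five channels slips next,
$$\begin{aligned}
5a&=1+2b+c+d, & 5b&=2+2a+2b+c,\\
5c&=3+2a+b+c+d, & 5d&=5+2a+b+c+d.
\end{aligned}$$
The solution is $(a,b,c,d)=(272,319,333,349)/40$. Thus $2N\Lambda=10a=68<70$.

## Appendix B: Calculation of $D_1,D_2,D_3$ when $N=4$

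Substituting in (7) and exchanging neighbours gives
$$\begin{aligned}
D_1(x,y)&=1-pyD_1(\tau x,0)-pxD_2(\tau y,0),\\
D_2(x,y)&=p\big[xD_2(\tau y,0)+(1-x)D_3(p,\tau y)\big],\\
D_3(x,y)&=p\big[xD_1(\tau y,0)+(1-x)D_2(p,\tau y)\big].
\end{aligned}\tag{14}$$
Put $u=D_2(p,0)$ and $v=D_3(p,p)$. Then
$$D_1(x,0)=1-pxu,\qquad D_2(x,0)=p\big[xu+(1-x)v\big],\qquad u=\frac{pv}{1+p}.$$

Let $M$ be the maximum of $|D_2(p,y)|$ and $|D_3(p,y)|$ over $y\in[0,1]$. From (14), $M\le1+|v|+\varepsilon M$ and $v=1+O(\varepsilon(1+M))$. Hence $M=O(1)$, $v=1+O(\varepsilon)$ and $u=\frac12+O(\varepsilon)$.

Up to $O(\varepsilon)$, it follows that $D_1(x,0)$ and $D_2(x,0)$ equal $1-x/2$, and that $D_2(p,y)$ and $D_3(p,y)$ equal $(1+y)/2$. Substituting these in (14) proves (10).

Finally, for $y\le p$ and small $\varepsilon$,
$$D_1(p,y)+D_2(p,y)=1-pyD_1(p\varepsilon,0)+p\varepsilon D_3(p,\tau y)\ge1-p^2\ge\varepsilon,$$
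because $D_1(p\varepsilon,0)\le1$ and $D_3>0$. This proves (11).
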